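# Recovering Inventories from Market Entry and Exit

Claude

*Autonomous unpublished manuscript*

### – An Inverse Problem for Portfolio Liquidation with Trading Constraints –

**Abstract.** We ask what equilibrium prices reveal about the distribution of initial positions in the liquidation game of Fu, Hager and Horst, where no player may reverse her trading direction. We treat seller-dominated markets with known impact parameters. For the risk-neutral mean-field game we characterize the attainable aggregate trading rates and determine how many trading horizons are needed to recover the distribution on the *window* of players who enter late or exit early. If the distribution has a positive density, two horizons never suffice. For every distribution with a finite first moment, three horizons whose effective lengths satisfy the triangle inequality do suffice, provided the shortest avoids a countable set. All horizons together reveal exactly the mean and the distribution below an explicit threshold. With constant coefficients and positive risk aversion, one horizon suffices in the $N$-player game, but not in the mean-field game with a positive continuous density.

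## 1 Introduction

We study an inverse problem for the liquidation game of Fu, Hager and Horst [10], in which sellers may only sell and buyers may only buy. An outside observer sees the expected price or, equivalently, the aggregate net trading rate, which we call the *flow*. What can she learn about the distribution of initial positions?

Without the trading constraint she learns only the mean, because best responses are affine in the initial position. With the constraint, small sellers leave a seller-dominated market early and small buyers join it late. The positions of these players form a bounded interval, the *window*, and each entry and exit bends the flow. However, entries and exits bend it in opposite directions, so they can mask each other.

We determine the extent of this masking for risk-neutral players. A single flow is restricted only by two inequalities on the variation of its logarithmic derivative. If the population has a positive density, observing it under two horizons determines it on no subinterval of the window. A third horizon removes the ambiguity on the whole window, subject to a triangle inequality and with countably many exceptions. Sellers above an explicit threshold remain hidden at every horizon.

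### 1.1 Related models

#### 1.1.1 Liquidation games

Game-theoretic versions of the Almgren–Chriss model [1] have been studied with finitely many players in [4, 19] and in the mean-field limit in [3, 8]. Endogenous exit times appear in [9, 11], and endogenous entry times in [10]. These papers take the initial positions as given and construct an equilibrium.

We take from [10] the model, the entry and exit thresholds, and the equation for the flow. To our knowledge, neither the range nor the injectivity of the map from populations to flows has been studied, and the comparison of entry and exit thresholds across markets in Section 3 is also new.

#### 1.1.2 Inverse problems

Much of the literature on inverse mean-field games recovers costs, metrics or interaction kernels from observations of population dynamics or value functions; see [6, 17, 18]. Lambrecht and Laurière [15] study the recovery of costs and controls in linear-quadratic games from mean and covariance trajectories. In our problem the costs are known, the population is unknown, and the data consist of one scalar function per horizon. Our description of attainable flows is in the spirit of the testable restrictions of Brown and Matzkin [2].

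### 1.2 Solving the inverse problem

#### 1.2.1 Masking curves

Match each seller with the buyer who enters at the moment she exits. This defines a decreasing curve in the plane of position sizes. Two populations with the same mean have the same flow exactly when a function of the form $f(x)-g(y)$, built from the differences of their tails, vanishes on this curve.

The curve is itself an equilibrium object. Our first step is to prove that the curves belonging to different horizons are strictly nested. For two horizons, nesting produces finite chains of buyers and sellers that mask each other in both markets.

#### 1.2.2 From three horizons to a rotation

For three horizons, any ambiguity yields two mutually singular invariant measures of an interval map, and both measures see the same rotation. An irrational rotation is impossible. A rational one forces the population to charge periodic points, which by strict nesting can happen for only countably many horizons.

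The tools in this step have classical antecedents. Alternating chains for sums $f(x)+g(y)$ go back to Diliberto and Straus [5]. Rotation numbers were used by John [14] for the Dirichlet problem for the wave equation, and related dynamics are used for Heisenberg uniqueness pairs in [12, 13]. Our triangle inequality plays the role of the length condition in the periodicity theorem of Fine and Wilf [7].

Section 2 states the model and the results. Section 3 compares equilibria across horizons, and Section 4 solves the inverse problem. Section 5 gives examples, and Section 6 lists open questions. Two proofs are postponed to the appendix.

## 2 Model and main results

### 2.1 The trading game

A player with initial position $x\neq0$ chooses a rate $\xi\in L^2([0,T])$ with $x\xi\ge0$ and $\int_0^T\xi=x$. A player with $x=0$ does not trade. Given a flow $\mu\in L^1([0,T])$, she minimizes
$$
J(\xi;\mu)=\int_0^T\Big(\tfrac12\eta\,\xi^2+\kappa\mu X+\tfrac12\lambda X^2\Big)dt,\qquad X(t)=x-\int_0^t\xi .
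$$
Here $\kappa>0$ is constant and $\eta$ is positive and continuously differentiable. The flow is an *equilibrium* for a distribution $\nu$ if the best responses $\xi^x$ satisfy $\mu=\int\xi^x\,\nu(dx)$. The expected price has drift $-\kappa\mu$. We assume that the observer knows the coefficients.

Except in Theorem 2.4 and its proof, we take $\lambda=0$. Use $\int_0^t\eta^{-1}/\int_0^T\eta^{-1}$ as the new time and rescale rates accordingly. Up to a positive factor, the cost becomes
$$
\int_0^1\Big(\tfrac12\xi^2+k\mu X\Big)dt,\qquad k:=\kappa\int_0^T\frac{dt}{\eta(t)} .\tag{2.1}
$$
We call $k$ the (effective) *horizon* and work on $[0,1]$. For constant $\eta$ we have $k=\kappa T/\eta$, so changing the deadline and changing the liquidity are the same experiment.

### 2.2 Assumptions and main results

**Definition 2.1.** A *population* is a probability measure $\nu$ on $\mathbb R$ with finite first moment and mean $m>0$. Its tails are
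$$q(x)=\nu((x,\infty)),\qquad p(y)=\nu((-\infty,-y)),\qquad x,y\ge0 .$$

The case $m<0$ is symmetric. In the next lemma, existence is due to [10, Theorem 2.3], and the rest follows from the standard monotonicity argument [16, 19]. Appendix A contains a proof.

**Lemma 2.2.** *For each $k>0$, a population has exactly one equilibrium flow $\mu^k$. It is strictly positive, Lipschitz, non-increasing and bounded by $(1+k)m$. The map $k\mapsto\mu^k$ is continuous in the supremum norm.*

Following [10], we associate with a positive flow the functions
$$
\phi(t)=k\int_0^t s\,\mu(s)\,ds,\qquad \psi(t)=k\int_t^1(1-s)\,\mu(s)\,ds,
$$
and put $b=\phi(1)$ and $e=\psi(0)$. Sellers with $x<b$ exit early, and buyers with $|x|<e$ enter late. The *window* of $\mu^k$ is $\mathcal W_k=(-e_k,b_k)$; it can be read off from the flow. Finally, let
$$
x^*=\inf\Big\{x\ge0:\int_0^x q\ge m\Big\}\in(0,\infty].
$$
If there are buyers, $x^*$ is the level at which the sellers' excess holdings $\int(z-x^*)^+\nu(dz)$ equal the buyers' total demand.

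**Theorem 2.3.** *Consider the mean-field game with $\lambda=0$.*

*(i) **One horizon.** Fix $k>0$. An absolutely continuous function $\mu:[0,1]\to(0,\infty)$ is the flow of some population if and only if $a=-\dot\mu/(k\mu)$ has a right-continuous version of bounded variation on $(0,1)$ whose upward variation $V$ satisfies*
$$
V\le 1-a(0+)\qquad\text{and}\qquad V<a(1-).\tag{2.2}
$$
*Such a flow determines the population on its window if and only if $V=1-a(0+)$.*

*(ii) **Two horizons.** Let $0<k_2<k_3$, and let $\nu$ have an almost everywhere positive density on $\mathcal W_{k_3}$. For every non-empty open interval $U\subset\mathcal W_{k_3}$ there is a population that differs from $\nu$ on $U$ and has the same flows as $\nu$ at $k_2$, at $k_3$, and at all sufficiently small horizons.*

*(iii) **Three horizons.** Let $\nu$ be any population and $0<k_2<k_3<2k_2$. There is a countable set $E=E(\nu,k_2,k_3)$ such that the following holds whenever*
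$$k_1<k_2,\qquad k_3\le k_1+k_2,\qquad k_1\notin E .$$
*A population has the same flows as $\nu$ at $k_1,k_2,k_3$ if and only if it has the same mean and agrees with $\nu$ on $\mathcal W_{k_3}$.*

*(iv) **All horizons.** A population has the same flows as $\nu$ at all horizons if and only if it has the same mean and agrees with $\nu$ on $(-\infty,x^*)$.*

Part (iii) requires no regularity of $\nu$ or of the competing population. The last clause of (ii) shows that the lower bound on $k_1$ cannot simply be dropped.

Our second result concerns risk-averse players. In the $N$-player game, $\nu$ is the empirical distribution of the $N$ positions, and $\mu$ in the cost is the average of all $N$ rates. The functions $\phi,\psi$ that define the window are now those recalled in Appendix B.

**Theorem 2.4.** *Let $\eta$ and $\lambda$ be positive constants, and consider the equilibrium flows constructed in [10, Theorem 2.3(i)].*

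*(i) Two $N$-player populations with the same flow agree on its window.*

*(ii) In the mean-field game, let $\nu$ have a density that is continuous and positive on $\mathbb R\setminus\{0\}$. Then its flow is also an equilibrium for a population that differs from $\nu$ on the window.*

### 2.3 Characterization of equilibrium flows

Let $\mu$ be continuous and strictly positive, and set $u(t)=k\int_0^t\mu$. Integration by parts turns (2.1) into $\int_0^1(\frac12\xi^2+u\xi)$. Pointwise minimization with a multiplier $c$ for the constraint $\int\xi=x$ gives
$$
\xi^x=(c-u)^+\quad(x>0),\qquad \xi^x=-(u-c)^+\quad(x<0).\tag{2.3}
$$
We have $\phi(t)=\int_0^1(u(t)-u(s))^+ds$ and $\psi(t)=\int_0^1(u(s)-u(t))^+ds$. Hence a player trades at time $t$ exactly when $x>\phi(t)$ or $x<-\psi(t)$.

The next lemma is the case $\lambda=0$ of [10, Proposition 4.3], with the terminal condition replaced by a balance condition.

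**Lemma 2.5.** *A strictly positive, absolutely continuous $\mu$ is an equilibrium for $\nu$ if and only if*
$$
\dot\mu=-k\,\big(q(\phi)+p(\psi)\big)\,\mu\quad\text{a.e.},\qquad\int_0^1\mu=m.\tag{2.4}
$$

*Proof.* By (2.3), $\dot\xi^x=-k\mu$ while the player trades, and $\xi^x=0$ otherwise. By Fubini's theorem, $F=\int\xi^x\nu(dx)$ is Lipschitz with $\dot F=-k(q(\phi)+p(\psi))\mu$ and $\int_0^1F=m$. Thus $F=\mu$ is equivalent to (2.4). ∎

Define the exit time by $\tau=\phi^{-1}$ on $[0,b]$ and $\tau=1$ on $[b,\infty)$. The *masking curve* is
$$\Gamma=\psi\circ\phi^{-1}:[0,b]\to[0,e].$$
The buyer with position $-\Gamma(x)$ enters when the seller with position $x$ exits. Since $\dot\psi/\dot\phi=1-1/t$,
$$
\Gamma(x)=\int_x^\infty\Big(\frac1{\tau(z)}-1\Big)dz .\tag{2.5}
$$
So $\Gamma$ is strictly decreasing and strictly convex, and it is a $C^1$-diffeomorphism from $(0,b)$ onto $(0,e)$. In equilibrium $\mu$ is non-increasing with integral $m$, so
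$$
b+e=km,\qquad b\le e.\tag{2.6}
$$

**Corollary 2.6.** *Let $\hat\nu$ be a second population, and put $f=\hat q-q$ and $g=p-\hat p$. Then $\hat\nu$ has the same flow as $\nu$ at horizon $k$ if and only if it has the same mean and*
$$
f(x)=g(\Gamma_k(x))\quad\text{for a.e. }x\in(0,b_k).\tag{2.7}
$$
*In particular, the flows coincide if the means do and $\hat\nu=\nu$ on $\mathcal W_k$.*

*Proof.* The first claim follows from Lemmas 2.2 and 2.5. If $\hat\nu=\nu$ on $\mathcal W_k$, then $f$ is constant on $[0,b_k)$ and $g$ is constant on $[0,e_k)$. The constants agree because $f(0)-g(0)=\nu(\{0\})-\hat\nu(\{0\})=0$. ∎

## 3 Comparative statics of entry and exit

Throughout this section the population is fixed. An index $i$ refers to the equilibrium at horizon $k_i$.

### 3.1 Ordering of the masking curves

We need two further descriptions of the best responses. For a seller, (2.3) and $du=d\phi/t$ give
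$$
\xi^x(t)=\int_{x\wedge\phi(t)}^{x}\frac{dz}{\tau(z)} ;\tag{3.1}
$$
for $x>b$ we use here that $c=u(1)+x-b$.

For buyers, put $W=(1-t)\phi+t\psi$. Then $\dot W=e-u$, $W-t\dot W=\phi$ and $W(1)=0$, so that
$$
W(t)=t\int_t^1\frac{\phi(s)}{s^2}\,ds .\tag{3.2}
$$
By (2.3), a buyer with position $-y$ purchases at rate $(\gamma-\dot W)^+$ for some constant $\gamma$. Since $\gamma-\dot W$ is increasing, her liquidation constraint reads
$$
y=\max_{0\le r\le1}\int_r^1(\gamma-\dot W)=\max_{0\le r\le 1}\big\{\gamma(1-r)+W(r)\big\}.\tag{3.3}
$$

**Theorem 3.1.** *If $k_1<k_2$, then $\phi_1<\phi_2$ on $(0,1]$. Consequently $b_1<b_2$, $e_1<e_2$ and $\tau_2<\tau_1$ on $(0,b_2)$. If $\Gamma_1$ is extended by zero, then $\Gamma_2-\Gamma_1$ is positive and strictly decreasing on $[0,b_2)$.*

*Proof.* Fix $k_2$. For $0\le k<k_2$ and $0\le t\le 1$, define
$$
R(k,t)=\int_0^1s\,\big(k_2\mu^{k_2}(ts)-k\mu^k(ts)\big)ds ,
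$$
where $k\mu^k:=0$ for $k=0$. Then $t^2R(k,t)=\phi_2(t)-\phi_k(t)$. By Lemma 2.2, $R$ is continuous and $R(0,\cdot)>0$.

Suppose that $R$ is not everywhere positive. Then there is a smallest $k_1\in(0,k_2)$ with $\min_tR(k_1,t)=0$. Let $t_0$ attain this minimum. Thus $\phi_2\ge\phi_1$, with equality at $t_0$. We compare the trading rates at time $t_0$.

*Sellers.* We have $\tau_2\le\tau_1$ and $\phi_2(t_0)=\phi_1(t_0)$. By (3.1), every seller sells at least as fast in market 2 as in market 1.

*Buyers.* By (3.2),
$$
(W_2-W_1)(t)=t\int_t^1R(k_1,s)\,ds\ge0,\qquad(\dot W_2-\dot W_1)(t_0)=\int_{t_0}^1R(k_1,s)\,ds\ge0 .
$$
Fix $y>0$ and let $r$ attain the maximum in (3.3) for market 1. Then $r<1$, and
$$\gamma_2(1-r)+W_2(r)\le y=\gamma_1(1-r)+W_1(r).$$
Hence $\gamma_2\le\gamma_1$. So at time $t_0$ every buyer purchases at most as fast in market 2 as in market 1.

Integrating over the population gives $\mu^{k_2}(t_0)\ge\mu^{k_1}(t_0)>0$, and therefore
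$$k_2\mu^{k_2}(t_0)>k_1\mu^{k_1}(t_0).$$
If $t_0=0$, this says that $R(k_1,0)>0$. If $t_0>0$, it says that $\dot\phi_2(t_0)>\dot\phi_1(t_0)$, so that $\phi_2<\phi_1$ just to the left of $t_0$. Both are contradictions.

Hence $R>0$. This gives the claims about $\phi$, $b$ and $\tau$. Those about $\Gamma$ and $e=\Gamma(0)$ follow from (2.5). ∎

In the original variables, a larger permanent impact makes every early exit strictly earlier and widens the window on both sides.

### 3.2 The triangle inequality

The next lemma turns a condition on the horizons into an overlap condition on the curves, whatever the population.

**Lemma 3.2.** *If $k_1<k_2<k_3\le k_1+k_2$, then $\Gamma_3(b_1)<e_2$ or $\Gamma_3(b_2)<e_1$.*

*Proof.* Put $d=b_1+b_2-b_3$. By (2.6), $e_1+e_2-e_3\ge-d$.

If $d\le0$, then $e_3-e_1\le e_2$, and Theorem 3.1 gives
$$\Gamma_3(b_1)=(\Gamma_3-\Gamma_1)(b_1)<(\Gamma_3-\Gamma_1)(0)=e_3-e_1\le e_2 .$$
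If $d>0$, then $b_3\le e_3$ yields
$$
\frac{b_1+b_2}{b_3}+\frac{e_1+e_2}{e_3}\ge2+\frac d{b_3}-\frac d{e_3}\ge2 .
$$
Hence $b_1/b_3+e_2/e_3\ge1$ or $b_2/b_3+e_1/e_3\ge1$. The claim follows because $\Gamma_3(x)<e_3(1-x/b_3)$ on $(0,b_3)$, by strict convexity. ∎

### 3.3 Long horizons

The bound $b_k<x^*$ appears in the proof of [10, Theorem 4.9]. We show that it is sharp.

**Lemma 3.3.** *As $k\to\infty$, the windows $\mathcal W_k$ increase to $(-\infty,x^*)$.*

*Proof.* The windows increase by Theorem 3.1, and $e_k\ge km/2$ by (2.6). Multiply the differential equation in (2.4) by $t$, integrate, and substitute $x=\phi(t)$. This gives
$$
m-\int_0^{b_k}q=\mu^k(1)+\int_0^{b_k}p(\Gamma_k(x))\,dx .\tag{3.4}
$$
The right-hand side is positive, so $b_k<x^*$.

Suppose that $\bar b:=\lim b_k<x^*$. Then $\int_0^{\bar b}q<m\le\int_0^\infty q$, so $q(\bar b)>0$. By (2.4) and Lemma 2.2,
$$\mu^k(t)\le(1+k)\,m\exp(-kq(\bar b)t).$$
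Thus $\mu^k(1)\to0$, and $b_k-\phi_k(t)\to0$ for each $t>0$. It follows that $\tau_k(z)\downarrow0$ for $z<\bar b$, and by (2.5) that $\Gamma_k(x)\to\infty$ for $x<\bar b$. Dominated convergence in (3.4) now gives $\int_0^{\bar b}q=m$, a contradiction. ∎

## 4 Identification analysis

We now prove the four parts of Theorem 2.3.

### 4.1 One horizon

*Proof of Theorem 2.3(i).* Let $\mu$ be the flow of $\nu$. By (2.4), $a=q(\phi)+p(\psi)$ a.e., so $a$ has a version of bounded variation. Write $Da=\beta-\alpha$ for the Jordan decomposition of its derivative on $(0,1)$. The total mass $|\beta|$ equals $V$.

We also have $Da=\beta_\nu-\alpha_\nu$, where $\alpha_\nu$ is the image of $\nu|_{(0,b)}$ under the exit time and $\beta_\nu$ is the image of $\nu|_{(-e,0)}$ under the entry time. Hence $\alpha_\nu=\alpha+\zeta$ and $\beta_\nu=\beta+\zeta$ for some measure $\zeta\ge0$. Moreover,
$$a(0+)=q(0)+p(0)-|\beta_\nu|,\qquad a(1-)=q(b-)+p(0).$$
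Therefore
$$
1-a(0+)-V=|\zeta|+\nu(\{0\}),\qquad a(1-)-V\ge q(b).\tag{4.1}
$$
Since $\mu(1)>0$, some sellers trade at time $1$, so $q(b)>0$. This proves (2.2). If $V=1-a(0+)$, then (4.1) forces $\zeta=0$ and $\nu(\{0\})=0$, which determines $\nu$ on the window.

Conversely, assume (2.2), and put $w_0=1-a(0+)-V\ge0$ and $w_1=a(1-)-V>0$. Take any measure $\zeta\ge0$ on $(0,1)$ with $|\zeta|\le w_0$ and $|\zeta|<w_1$, and set
$$
\nu=\phi_*(\alpha+\zeta)+(-\psi)_*(\beta+\zeta)+(w_0-|\zeta|)\,\delta_0+(w_1-|\zeta|)\,\omega .\tag{4.2}
$$
Here $\omega$ is a probability measure on two points outside $[-e,b]$. Such a measure can have any mean, so we can arrange that $\int x\,\nu(dx)=\int_0^1\mu$.

Since $|\alpha|=V+a(0+)-a(1-)$, the total mass of $\nu$ is one. For a.e. $t$,
$$q(\phi(t))+p(\psi(t))=\alpha((t,1))+\beta((0,t))+w_1=a(t).$$
By Lemma 2.5, $\mu$ is the flow of $\nu$. If $w_0>0$, different choices of $\zeta$ give populations that differ on the window. ∎

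### 4.2 Two horizons

For $k_i<k_3$, define
$$
z_i=\Gamma_3^{-1}(e_i),\qquad\Psi_i=\Gamma_3^{-1}\circ\Gamma_i:(0,b_i)\to(z_i,b_3).
$$
The map $\Psi_i$ is an increasing $C^1$-diffeomorphism and extends continuously to $[0,b_i]$. By Theorem 3.1 and compactness, $\inf_x(\Psi_i(x)-x)>0$. We write
$$\Phi=\Psi_2^{-1},\qquad I=(0,z_2].$$
Every point of $(0,b_3)$ reaches $I$ after finitely many applications of $\Phi$, and reaches $[b_2,b_3)$ after finitely many applications of $\Psi_2$.

*Proof of Theorem 2.3(ii).* For $x\in[b_2,b_3)$, put $x_0=x$ and $x_{j+1}=\Phi(x_j)$ until $x_n\in I$. Let $y_j=\Gamma_3(x_j)$. The *chain* of $x$ is the measure
$$\chi_x=\sum_{j=0}^n(\delta_{x_j}+\delta_{-y_j}).$$
Apart from finitely many times, the number of its members who trade is constant in each of the following markets.

- At horizon $k_3$, buyer $y_j$ enters when seller $x_j$ exits. The number is $n+1$.
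- At horizon $k_2$, buyer $y_j$ enters when seller $x_{j+1}$ exits, for $j<n$. The remaining members satisfy $x_0\ge b_2$ and $y_n\ge e_2$, so they trade throughout. The number is $n+2$.
- At a horizon $k$ with $km<\min_j(x_j\wedge y_j)$, all members trade throughout, by (2.6). The number is $2n+2$.

Every non-zero point of $\mathcal W_{k_3}$ lies on a chain, and at most two chains have $x_0=b_2$ or $x_n=z_2$. So $U$ meets a chain with $x_0>b_2$ and $x_n<z_2$. Let $J$ be a small compact interval around this $x_0$. On $J$ the length $n$ is constant. The maps $x\mapsto x_j$ and $x\mapsto-y_j$ are $C^1$-diffeomorphisms of $J$ onto disjoint compact intervals that avoid $0$, one of which lies in $U$.

There are $c>0$ and a set $J'\subset J$ of positive measure such that the density of $\nu$ is at least $c$ along the chain of every $x\in J'$. Choose a non-zero $h\in L^\infty(J')$ with
$$
\int h(x)\,dx=0,\qquad\int h(x)\sum_{j=0}^n(x_j-y_j)\,dx=0 .
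$$
For small $\varepsilon>0$, the measure $\hat\nu=\nu+\varepsilon\int h(x)\chi_x\,dx$ is a population with mean $m$ that differs from $\nu$ on $U$.

By the counts above and $\int h=0$, the function $q(\phi)+p(\psi)$ is unchanged a.e. at $k_2$, at $k_3$, and at all small $k$. Lemma 2.5 completes the proof. ∎

### 4.3 Three horizons

*Proof of Theorem 2.3(iii).* The "if" part follows from Corollary 2.6, since the windows are nested.

For the converse, let $\hat\nu$ have the same three flows as $\nu$. Then it has the same mean, and (2.7) holds for $\Gamma_1,\Gamma_2,\Gamma_3$. We first treat those $k_1$ for which the first alternative in Lemma 3.2 holds, that is, $I\subset(0,b_1)$. Define
$$S:I\to I,\qquad S(x)=\Phi^{j(x)}(\Psi_1(x)),$$
where $j(x)\ge0$ is the number of steps needed to reach $I$. This map does not depend on $\hat\nu$.

**Step 1. Two invariant measures.** Let $\pi^s$ be the restriction of $\hat\nu-\nu$ to $(0,\infty)$, and let $\pi^b$ be the reflection of its restriction to $(-\infty,0)$. Then
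$$f(x)=\pi^s((x,\infty)),\qquad g(y)=-\pi^b((y,\infty)).$$
Taking increments in (2.7) shows that $\Gamma_i$ carries $\pi^s|_{(0,b_i)}$ to $\pi^b|_{(0,e_i)}$. Hence, for $i=1,2$, the map $\Psi_i$ carries $\pi^s|_{(0,b_i)}$ to $\pi^s|_{(z_i,b_3)}$.

Let $\rho^+-\rho^-$ be the Jordan decomposition of $\pi^s|_{(0,b_3)}$. Since $\Psi_i$ is a homeomorphism, it transports $\rho^+$ and $\rho^-$ separately. Since $\hat\nu\ge0$, we have $\rho^-\le\nu$.

Letting $x\uparrow b_i$ in (2.7) gives $f(b_i-)=g(0+)$ for all three indices. Thus $\pi^s([b_i,b_3))=0$, and the numbers
$$
A:=\rho^\pm([b_2,b_3))=\rho^\pm(I),\qquad B:=\rho^\pm([b_1,b_3))=\rho^\pm((0,z_1])
$$
do not depend on the sign. The distribution functions $G^\pm(x)=\rho^\pm((0,x])$ therefore satisfy the same relations
$$
G^\pm\circ\Psi_1=G^\pm+B\ \text{ on }(0,b_1),\qquad G^\pm\circ\Phi=G^\pm-A\ \text{ on }(z_2,b_3).\tag{4.3}
$$

**Step 2. If $A=0$, the populations agree on the window.** In this case $G^\pm=0$ on $I$. Every point reaches $I$ under $\Phi$, so (4.3) gives $G^\pm=0$ on $(0,b_3)$. Hence $\pi^s=0$ on $(0,b_3)$, and consequently $\pi^b=0$ on $(0,e_3)$. Now (2.7) yields $f(0)=g(0)$, that is, $\hat\nu(\{0\})=\nu(\{0\})$.

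**Step 3. If $A>0$, then $B/A$ is rational.** On $I$ both functions $G^\pm$ take values in $[0,A]$, and by (4.3),
$$G^\pm(Sx)=G^\pm(x)+B-j(x)A .$$
So $G^+-G^-$ is constant along each orbit of $S$.

Suppose that $B/A$ is irrational, and fix $x\in I$. The values $G^-(S^nx)$ are then dense in $[0,A]$. They remain in $[0,A]$ after adding the constant $G^+(x)-G^-(x)$, so this constant is zero. Hence $\rho^+=\rho^-$ on $I$. This is impossible, because the two measures are mutually singular and give $I$ mass $A>0$.

**Step 4. If $A>0$, then $\nu$ charges the periodic points of $S$.** Consider the quantile function
$$Z(v)=\min\{x\in(0,b_3):G^-(x)\ge v\},\qquad0<v<|\rho^-| .$$
We have $Z(v)\in I$ if and only if $v\le A$, and $Z$ carries Lebesgue measure on $(0,A)$ to $\rho^-|_I$. The maps $\Psi_1$ and $\Phi$ are increasing bijections, so (4.3) gives
$$
\Psi_1(Z(v))=Z(v+B)\ \text{ for }v<\rho^-((0,b_1)),\qquad\Phi(Z(v))=Z(v-A)\ \text{ for }v>A .
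$$
Since $I\subset(0,b_1)$, the first identity applies to all $v\in(0,A)$. For such $v$ we obtain $S(Z(v))=Z(v')$, where $v'\in(0,A]$ is congruent to $v+B$ modulo $A$.

By Step 3 this rotation is periodic. So $Z(v)$ is a periodic point of $S$ for all but finitely many $v\in(0,A)$. The periodic points therefore have $\rho^-$-measure $A$, and hence $\nu$-measure at least $A$.

**Step 5. The exceptional set.** Now let $k_1$ vary, with $k_2$ and $k_3$ fixed. For a non-empty finite sequence $w=(j_1,\dots,j_n)$ of non-negative integers, let $P_w(k_1)$ be the Borel set of $x\in I$ at which
$$\Phi^{j_n}\circ\Psi_1\circ\cdots\circ\Phi^{j_1}\circ\Psi_1$$
is defined and takes the value $x$. Every periodic point of $S$ lies in some $P_w(k_1)$.

All factors are strictly increasing in $x$, and $\Phi$ does not depend on $k_1$. By Theorem 3.1, $\Psi_1(x)$ is strictly decreasing in $k_1$. Hence, for fixed $w$, the sets $P_w(k_1)$ are pairwise disjoint, and only countably many of them have positive $\nu$-measure.

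Let $E^s$ be the countable set of $k_1$ for which $\nu(P_w(k_1))>0$ for some $w$. If $k_1\notin E^s$, then $A=0$ by Step 4, and Step 2 applies.

It remains to treat those $k_1$ with $\Gamma_3(b_2)<e_1$. Interchange buyers and sellers, replacing $(\Gamma_i,b_i,e_i,f,g)$ by $(\Gamma_i^{-1},e_i,b_i,-g,-f)$. This preserves (2.7) and the strict nesting of the curves, and it turns the second alternative of Lemma 3.2 into the first. Steps 1–5 used no other property of the game, so they yield a second countable set $E^b$. Take $E=E^s\cup E^b$. ∎

### 4.4 All horizons

*Proof of Theorem 2.3(iv).* By Lemma 3.3 every window lies in $(-\infty,x^*)$, so Corollary 2.6 gives the "if" part. Conversely, suppose that all flows agree. Apply part (iii) with arbitrary $k_3$, with $k_2=3k_3/4$, and with any $k_1\in[k_3/4,k_2)\setminus E$. The populations then have the same mean and agree on every window. By Lemma 3.3 they agree on $(-\infty,x^*)$. ∎

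## 5 Examples

**Complete masking.** Let $\mu(t)=C\exp(-kat)$ with constants $C>0$ and $a\in(\frac12,1)$. Taking $\zeta=0$ in (4.2) gives a market in which nobody enters late or exits early, and a fraction $1-a$ holds no position. Taking $|\zeta|=1-a$ gives a market in which everybody trades, a fraction $1-a$ exits early, and a fraction $1-a$ enters late. The common distribution of these entry and exit times is arbitrary, and all these markets have the same expected price.

**Hidden sellers.** The simulations in [10] use the population with tails $q(x)=0.8\exp(-2x/3)$ and $p(y)=0.2\exp(-y)$. Here $m=1$ and
$$x^*=\tfrac32\log6\approx2.69,\qquad q(x^*)=q(0)/6 .$$
For risk-neutral players, the flows at all horizons reveal the entire buy side and the smallest five sixths of the sellers. Of the largest sixth they reveal only the mass and the total position.

## 6 Conclusion

In the risk-neutral mean-field game, the trading constraint makes prices informative about the distribution of inventories. For populations with a positive density, three horizons are necessary to recover the window, and three suffice under the conditions of Theorem 2.3(iii).

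Several questions remain. We do not know whether identification can actually fail on the exceptional set $E$. Our results assume exact observation of the same population at each horizon, and we give no stability estimate. Finally, with risk aversion the waiting buyers contribute a non-local term to the flow equation, so masking is no longer pairwise. Whether three horizons suffice in that case is open.

## A Proof of Lemma 2.2

Let $\mathcal C$ be the set of positive functions $\mu$ on $[0,1]$ with integral $m$ such that $\mu$ is non-increasing and $\exp(kt)\mu(t)$ is non-decreasing. This is a compact convex subset of $C([0,1])$. Map $\mu\in\mathcal C$ to the multiple of
$$t\mapsto\exp\Big(-k\int_0^t\big(q(\phi)+p(\psi)\big)\Big)$$
that has integral $m$. This maps $\mathcal C$ into itself. The map is continuous by dominated convergence, because $\phi,\psi$ are strictly monotone and $q,p$ have only countably many jumps. Schauder's theorem and Lemma 2.5 give an equilibrium in $\mathcal C$. It satisfies $\mu(0)\le\mu(1)+km\le(1+k)m$ and has Lipschitz constant at most $k(1+k)m$.

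Let $\mu$ and $\tilde\mu$ be any equilibria for $\nu$ at horizons $k$ and $\tilde k$. Adding the first-order optimality conditions of player $x$ in the two markets gives
$$
\|\xi^x-\tilde\xi^x\|_2^2\le-\int_0^1(k\mu-\tilde k\tilde\mu)(X^x-\tilde X^x)\,dt .
$$
The function $D=\int(X^x-\tilde X^x)\,\nu(dx)$ vanishes at $0$ and $1$ and satisfies $\dot D=\tilde\mu-\mu$. Hence $\int_0^1(\mu-\tilde\mu)D=0$. Integrating in $x$ and using Jensen's inequality, we obtain
$$
\|\mu-\tilde\mu\|_2^2\le|k-\tilde k|\,\|\tilde\mu\|_1\|D\|_\infty\le|k-\tilde k|\,\|\tilde\mu\|_1\|\mu-\tilde\mu\|_2 .
$$
This proves uniqueness and continuity in $L^2$. The Lipschitz bound upgrades the latter to continuity in the supremum norm. ∎

## B Proof of Theorem 2.4

We return to the interval $[0,T]$. Let $\delta=1/N$ in the $N$-player game and $\delta=0$ in the mean-field game, and put $\ell(y)=\int_{[-y,0)}|z|\,\nu(dz)$. We use three facts about a flow $\mu$ from [10, Theorem 2.3(i)].

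- The flow is positive and non-increasing. The thresholds $\phi,\psi$ depend only on $\mu$, $\delta$ and the coefficients. They are $C^1$ on $(0,T)$, with $\dot\phi>0>\dot\psi$ and $\phi(0)=\psi(T)=0$ [10, Section 3.2 and Appendix A]. The window is $(-e,b)=(-\psi(0),\phi(T))$.
- The flow has integral $m$ and satisfies, by [10, Proposition 4.3],
$$
-\eta\dot\mu=\kappa\big(q(\phi)+p(\psi)-\delta\big)\mu+\lambda\ell(\psi)+\lambda\int_t^T\mu\quad\text{a.e.}\tag{B.1}
$$
- For $\delta=0$, the aggregate best response $F$ of any population $\hat\nu$ to $\mu$ satisfies, by [10, Sections 3.3 and 4.1.1],
$$
-\eta\dot F=\kappa\big(\hat q(\phi)+\hat p(\psi)\big)\mu+\lambda\hat\ell(\psi)+\lambda\int_t^TF\quad\text{a.e.}\tag{B.2}
$$

Write $\Delta q=\hat q-q$, and define $\Delta p$ and $\Delta\ell$ in the same way. Both parts rest on the relation
$$
\kappa\big(\Delta q(\phi)+\Delta p(\psi)\big)\mu+\lambda\,\Delta\ell(\psi)=0\quad\text{a.e.}\tag{B.3}
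$$

(i) If two $N$-player populations have the flow $\mu$, then (B.1) implies (B.3). Since $\mu>0$, at least one player trades at every time, so $q(\phi)+p(\psi)\ge\delta$ a.e. By (B.1), $\mu$ is strictly decreasing.

The functions $\Delta q(\phi)+\Delta p(\psi)$ and $\Delta\ell(\psi)$ are step functions, so (B.3) forces both to vanish a.e. From $\Delta\ell=0$ on $(0,e)$ we get $\hat\nu=\nu$ on $(-e,0)$. Then $\Delta p$ is constant on $[0,e)$, and $\Delta q=-\Delta p(0)$ on $[0,b)$. This gives $\hat\nu=\nu$ on $[0,b)$.

(ii) For $H\in C_c^\infty((0,e))$, set $\Delta p=H'$, so that $\Delta\ell(y)=H(y)-yH'(y)$. Define $\Delta q$ on $(0,b)$ by (B.3), and extend it by zero. By (B.1), $\mu$ is Lipschitz, so $\Delta q$ is Lipschitz with compact support in $(0,b)$. It depends linearly on $H$.

Choose $H\ne0$ with $\int\Delta q=0$. If $H$ is scaled to be small enough, the perturbed tails define a population $\hat\nu$ with mean $m$ that differs from $\nu$ on the window. By (B.1)–(B.3), the function $D(t)=\int_t^T(F-\mu)$ solves
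$$\eta\ddot D=\lambda D,\qquad D(0)=D(T)=0 .$$
Hence $D=0$, and $\mu$ is an equilibrium for $\hat\nu$. ∎
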